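# Efficiency bounds and feasible optimal score-driven filters under mis-specification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beutner, Lin and Lucas showed that score-driven filters track the Kullback-Leibler (KL) optimal parameter path of a mis-specified model as the sampling interval $h$ shrinks. Their minimum variance filter needs the true conditional density, and it is compared only with recursions of the same form. We remove both restrictions. We construct a filter that uses only the data and the working density. At each fixed time, its error scaled by $h^{-1/4}$ is asymptotically centred normal conditionally on the observations and the remote past of the hidden state. Hence no estimator, even one that knows the data generating process (DGP), has a smaller asymptotic risk for a bounded Lipschitz bowl-shaped loss. The hidden state may be infinite-dimensional and its shocks may depend on the observations. We assume a diffusion limit for the state, a Hellinger-smooth true density, Hölder continuous characteristics, slightly more than two moments, a unique regular pseudo-true parameter, and uniqueness of the solution of a Riccati equation. The last condition holds whenever leverage is imperfect. We also characterize when a smooth, stable and consistent observation-driven recursion attains the bound.

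*Keywords:* score-driven models, pseudo-true parameters, adaptive estimation, Bernstein-von Mises theorem, in-fill asymptotics.

## 1 Introduction

Score-driven filters (Creal et al., 2013; Harvey, 2013) move a time-varying parameter in the direction of the score of a working density. Building on Nelson and Foster (1994) and Nelson (1996), Beutner, Lin and Lucas (2023, 2026; BLL below) developed their in-fill theory under mis-specification. We use the numbering of the 2023 version. Its Theorem 1 shows that the error around the KL-optimal path is $o_P(h^\kappa)$ for $\kappa<1/4$. Theorem 2 gives a normal limit on a shrinking time interval, conditional on a starting error of order $h^{1/4}$. Theorem 3 finds the forcing variable that minimizes the resulting variance.

This optimality result has three limitations. First, the optimal filter is infeasible, because it involves the true score and the law of the state shocks. Second, its only competitors are recursions of the same form. Third, if the DGP has more time-varying parameters than the model, the filter is fed the true values of the extra parameters. Its variance is then not a bound for estimators based on the data (Section 5.2).

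We address all three under the assumptions of Sections 3 and 4.1. Our main result, Theorem 1, is a Bernstein-von Mises theorem centred at a feasible filter. The filter is not told the true family of densities, the dimension of the state, its dynamics, or the leverage effect. It nevertheless attains the smallest asymptotic risk available to any estimator (Corollary 1). When state and model parameter are in smooth one-to-one correspondence, the bound equals the infeasible variance of BLL. In general it solves an operator Riccati equation. Theorem 2 adds an unconditional limit at the rate $h^{1/4}$ for consistent recursions of the BLL type, and gives their exact efficiency loss.

The closest results on optimality among all filters concern linear state-space models with known noise densities. Goggin (1992) showed that a Kalman filter applied to score-transformed data is asymptotically optimal. Liptser and Muzhikanov (1998) studied a centred version, and Banerjee and Gurvich (2025) obtained rates. Kutoyants (2023) gives efficient adaptive filters for a hidden Gaussian autoregression with unknown parameters. Within the score-driven literature, Livieri and Palmari (2026) compare scalar recursions and show, for bounded restoring updates and a Gaussian random walk target, that stationary risk converges to the local variance. Donker van Heel et al. (2025) give error bounds at a fixed sampling frequency, and Blasques et al. (2016) estimate the score nonparametrically in a volatility model. We know of no earlier result that attains the Bayes risk when the observation family itself is unknown.

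Several of our tools are borrowed. The change of measure in the lower bound follows the idea of Goggin (1992, 1994). The variational form of the bound is the filtering-control duality of Kalman and Bucy (1961). Learning a gain from prediction errors is classical (Mehra, 1970; Benveniste et al., 1990), as are one-step corrections and sample splitting in adaptive estimation (Stone, 1975; Bickel, 1982).

Section 2 gives an example, Section 3 the set-up and the filter, and Section 4 the results. Section 5 has further examples and Section 6 concludes. Proofs are in the appendix.

We write $Qf=\int f\,dQ$ and $\delta=h^{1/2}$. Operators act on vectors of functions coordinatewise. A matrix is *stable* if all its eigenvalues have positive real parts. The bounded Lipschitz metric is $d_{BL}$, the vector $Z$ is standard normal, and $C,c$ are positive constants that may vary.

## 2 A motivating example

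Consider the fully mis-specified example in Section 5.4 of BLL. After rescaling, the observations have density $\tilde\psi(1+y)^{-\tilde\psi-1}$ on $y>0$. Here $\tilde\psi=2+e^\psi$, and $\psi$ is a Gaussian autoregression with shocks of standard deviation $h^{1/2}B$. The statistician uses an exponential density with log-scale $\theta$, so the target is $\theta^\star=-\log(\tilde\psi-1)$.

The infeasible filter of BLL has asymptotic variance $W=Be^\psi\tilde\psi/(\tilde\psi-1)^2$. Even with the best gain, the filter based on the exponential score has variance
$$\frac{\tilde\psi-1}{\{\tilde\psi(\tilde\psi-2)\}^{1/2}}\;W .$$
The factor is $2.4$ at $\tilde\psi=2.1$ and diverges as $\tilde\psi\downarrow2$.

The loss can be avoided without knowing that the data are Pareto. To first order, estimating $\theta^\star$ amounts to predicting the next value of the exponential score. The squared prediction error is, on average, a noise term common to all predictors plus the squared filtering error. Filters can therefore be ranked from the data. We let the predictor use a growing list of transformations of $y$, which can approximate the unknown Pareto score, and choose their weights by least squares.

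## 3 General set-up

Observations $y_i\in\mathbb R^{k_y}$ arrive at times $ih\le T_0$. The hidden state $\psi_i$ lies in an open subset $\Psi$ of a separable Hilbert space $\mathbb H$. With $\mathcal F_i$ the history of observations, states and shocks up to step $i$,
$$\psi_{i+1}=\psi_i+h\,a_h(\psi_i)+h^{1/2}\xi_{i+1},\qquad (y_{i+1},\xi_{i+1})\mid\mathcal F_i\sim R_{\psi_i}. \tag{3.1}$$
Put $\psi_h(u)=\psi_{\lfloor u/h\rfloor}$. Under $R_\psi$, the observation has law $Q_\psi$, with jointly measurable density $q_\psi(y)$ relative to a $\sigma$-finite measure $\nu$. Let $\Gamma_\psi$ be the covariance operator of $\xi$, and let $P_\psi(y)=\mathbb E_\psi[\xi\mid y]$ be the leverage function.

BLL have $\mathbb H=\mathbb R^{k_\psi}$ and $\xi=B(\psi)\eta$. Coordinates of $\psi$ need not affect $Q_\psi$, so latent factors such as the volatility of the state are allowed. Unlike BLL, we take the densities to be free of $h$ after a known rescaling of the data. Smooth dependence of $R_\psi$ on a vanishing quantity such as $h^{1/2}$ is covered by adding it to $\psi$ as a constant coordinate.

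The working density is $p(y;\theta)$, with $\theta$ in an open convex set $\Theta\subset\mathbb R^{k_\theta}$, and its score is $s(y;\theta)=\partial_\theta\log p(y;\theta)$.

**Assumptions.** In DG.2, DG.3 and KL.1, the conditions are required on some neighbourhood of each point of $\Psi$, for some $\gamma\in(0,1]$.

*DG.1 Diffusion limit:* $\psi_h(\cdot)$ converges weakly on $[0,T_0]$ to a continuous $\Psi$-valued process $\psi(\cdot)$.

*DG.2 Shocks:* $a_h$ is bounded uniformly in $h$, $\mathbb E_\psi\xi=0$, and $\mathbb E_\psi\|\xi\|^{2+\gamma}$ is bounded. The maps $\psi\mapsto\Gamma_\psi$ (in trace norm) and $\psi\mapsto\sqrt{q_\psi}P_\psi\in L^2(\nu;\mathbb H)$ are $\gamma$-Hölder.

*DG.3 True density:* $\psi\mapsto2\sqrt{q_\psi}\in L^2(\nu)$ is Fréchet differentiable. Its derivative has the form $b\mapsto\sqrt{q_\psi}\,S_\psi b$ with $S_\psi b\in L^2(Q_\psi)$, and is $\gamma$-Hölder in operator norm.

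*KL.1 Working score:* $s$ is twice continuously differentiable in $\theta$. For each compact $\Theta_0\subset\Theta$, the suprema over $\Theta_0$ of the norms of $s$ and of its first two derivatives have bounded $(2+\gamma)$-th moments under $Q_\psi$.

*KL.2 Identification:* for each $\psi$, the equation $Q_\psi s(\cdot;\theta)=0$ has a unique solution $\iota(\psi)\in\Theta$, and $H=-Q_\psi\partial_\theta s(\cdot;\iota(\psi))$ is positive definite.

The target is $\theta_h^\star(t)=\iota(\psi_h(t))$. Under Assumptions KL.1-KL.4 of BLL it is their KL-optimal path. The operator $S_\psi$ gives the true scores. Neither $\xi$ nor the joint law $R_\psi$ needs a density.

We now define the filter at a fixed time $t\in(0,T_0)$. Let $n=\lceil h^{-2/3}\rceil$. Let $N=N_h$ be integers with $N_h\to\infty$ and $\log N_h=o(\log(1/h))$, for instance $N_h=\lceil\log(1/h)\rceil$. Let $f_1,f_2,\dots$ enumerate the indicators of rectangles with rational corners. Their span is dense in $L^2(Q)$ for every law $Q$. Shift the index so that step $\lfloor t/h\rfloor$ becomes step $3n$.

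**Step 1 (pilot).** Let $\tilde\theta$ solve $\sum_{i=1-n}^{0}s(y_i;\theta)=0$. Among several roots, take one that minimizes $\varpi(\theta)=\|\theta\|+1/\mathrm{dist}(\theta,\Theta^c)$. If there is none, take a fixed value.

**Step 2 (enlarged filter).** Put $F(y)=(s(y;\tilde\theta)^\top,f_1(y),\dots,f_N(y))^\top$, and let $\Pi$ select the first $k_\theta$ coordinates. For a square matrix $K$, run
$$m_i(K)=m_{i-1}(K)+h^{1/2}K\{F(y_i)-m_{i-1}(K)\},\qquad m_0(K)=0. \tag{3.2}$$
This is the score-driven filter of a Gaussian location model for $F(y)$, with gain $K$.

**Step 3 (gain).** Let $\hat K$ minimize
$$\mathrm{LS}(K)=\sum_{i=n+1}^{2n}\|s(y_i;\tilde\theta)-\Pi m_{i-1}(K)\|^2$$
over the compact set
$$\mathcal K_h=\{K:\ \|K\|\le N,\ \ \|(I-\delta K)^j\|\le Ne^{-j\delta/N}\ \text{for all } j\ge0\}.$$

**Step 4 (Newton step).** With $\hat H=-(3n)^{-1}\sum_{i=1}^{3n}\partial_\theta s(y_i;\tilde\theta)$, set
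$$\hat\theta_h(t)=\tilde\theta+\hat H^{-1}\Pi\, m_{3n}(\hat K). \tag{3.3}$$

Ties are broken measurably, and a pseudo-inverse is used if $\hat H$ is singular. The filter depends only on $p$ and on the last $4n$ observations.

## 4 Asymptotic theory

### 4.1 The efficiency bound

Fix $\psi$ and suppress it. Let $\mathbb L$ be the space of mean-zero functions in $L^2(Q)$, with inner product $\langle\cdot,\cdot\rangle$. Then $S$ maps $\mathbb H$ into $\mathbb L$, and $S\xi$ is the shock to the log-density. Define the influence function $\phi=H^{-1}s(\cdot;\iota(\psi))$ and two operators on $\mathbb L$:
$$\mathcal C=S\Gamma S^*,\qquad \mathcal Lf=\mathbb E[\langle f,S\xi\rangle\mid y].$$
The first is the covariance of the density shocks, and the second measures leverage.

**Assumption.**

*FO Riccati equation:* for every $\psi$, there is only one bounded positive semidefinite operator $\mathcal X$ on $\mathbb L$ with
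$$(\mathcal X+\mathcal L)^*(\mathcal X+\mathcal L)=\mathcal C. \tag{4.1}$$

A solution always exists (Lemma A.2). The efficiency bound is the matrix
$$W(\psi)=\big(\langle\phi_j,\mathcal X\phi_l\rangle\big)_{j,l\le k_\theta}. \tag{4.2}$$

**Proposition 1.** *Let DG.2, DG.3, KL.1 and KL.2 hold, and fix $\psi$.*

*(a) Suppose leverage is imperfect, that is, $\mathcal L^*\mathcal L\le\rho\,\mathcal C$ for some $\rho<1$. Then (4.1) has a unique positive semidefinite solution. If $\mathcal L=0$, it is $\mathcal X=\mathcal C^{1/2}$.*

*(b) Suppose $\mathbb H=\mathbb R^{k_\theta}$ and $\nabla\iota$ is invertible. Then (4.1) is equivalent to the matrix Riccati equation (4.30) of BLL. So FO is the uniqueness condition in their Assumption FO.4, and $W$ is the minimal variance in their Theorem 3.*

### 4.2 Weak convergence

Let $\mathcal G_h$ be generated by all observations up to time $t$ and by the complete history, hidden states included, up to time $t-3nh$.

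**Theorem 1 (Bernstein-von Mises theorem for the feasible filter).** *Under DG.1-DG.3, KL.1-KL.2 and FO, the map $W$ is continuous. For every $t\in(0,T_0)$, the error $\hat z_h=h^{-1/4}\{\hat\theta_h(t)-\theta^\star_h(t)\}$ satisfies*
$$d_{BL}\Big(\mathrm{Law}(\hat z_h\mid\mathcal G_h),\ \mathcal N\big(0,W(\psi_h(t))\big)\Big)\xrightarrow{p}0 .$$
*In particular, $\hat z_h\Rightarrow W(\psi(t))^{1/2}Z$, with $Z$ independent of $\psi(t)$.*

Since $\hat\theta_h(t)$ is $\mathcal G_h$-measurable, the theorem describes the exact posterior of $\theta^\star_h(t)$ under the true DGP. That posterior is asymptotically normal, and its centre can be computed without knowing the DGP.

### 4.3 Optimality

A loss $\ell\ge0$ is *bowl-shaped* if it is symmetric and has convex sublevel sets.

**Corollary 1 (Optimality among all estimators).** *Under the assumptions of Theorem 1, let $\check\theta_h$ be any $\mathcal G_h$-measurable estimator, possibly depending on the DGP. Put $\check z_h=h^{-1/4}\{\check\theta_h-\theta_h^\star(t)\}$.*

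*(a) For every bounded Lipschitz bowl-shaped $\ell$,*
$$\liminf_{h\downarrow0}\mathbb E\,\ell(\check z_h)\ \ge\ \mathbb E\,\ell\big(W(\psi(t))^{1/2}Z\big)=\lim_{h\downarrow0}\mathbb E\,\ell(\hat z_h).$$

*(b) If $\check z_h$ is tight, each of its weak limit points has the form $T+W(\psi(t))^{1/2}Z$. Here $T$ is a limit point of $h^{-1/4}\{\check\theta_h-\hat\theta_h(t)\}$, and $Z$ is independent of $(T,\psi(t))$.*

Thus, unless $W(\psi(t))=0$ almost surely, no estimator has error $o_P(h^{1/4})$.

**Motivating example (continued).** The assumptions hold, with $\mathcal L=0$ and a one-dimensional state. By Proposition 1(b), the filter (3.3) attains the variance $W$ of Section 2 using only the exponential working density. ■

### 4.4 Observation-driven recursions

Consider the recursion of BLL, in the original indexing and with a fixed starting value:
$$\theta_{i+1}=\theta_i+h\omega+h\beta\theta_i+h^{1/2}g(y_{i+1},\theta_i),\qquad\theta_h(u)=\theta_{\lfloor u/h\rfloor}. \tag{4.3}$$

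**Assumption.**

*FC Forcing variable:* $g$ satisfies KL.1 in place of $s$. For each $\psi$, $Q_\psi g(\cdot,\iota(\psi))=0$ and $A=-Q_\psi\partial_\theta g(\cdot,\iota(\psi))$ is stable. Moreover, $\theta_h(u)-\theta_h^\star(u)\xrightarrow{p}0$ for each $u\in(0,t)$.

The last requirement is the conclusion of Theorem 1 of BLL. Below, $g$ is evaluated at $\iota(\psi)$, and
$$V^*(\psi)=\int_0^\infty e^{-\tau A}\,\mathrm{Cov}\big(g(y)-\nabla\iota\,\xi\big)\,e^{-\tau A^\top}d\tau,\qquad g^\circ=(\mathcal L+\mathcal X)\phi .$$

**Theorem 2 (Efficiency of recursions).** *Under FC and the assumptions of Theorem 1,*
$$h^{-1/4}\{\theta_h(t)-\theta_h^\star(t)\}\Rightarrow V^*(\psi(t))^{1/2}Z,$$
*with $Z$ independent of $\psi(t)$, and*
$$V^*=W+\int_0^\infty e^{-\tau A}\,\mathrm{Cov}(g-g^\circ)\,e^{-\tau A^\top}d\tau. \tag{4.4}$$
*Moreover, $\theta_h(t)-\hat\theta_h(t)=o_P(h^{1/4})$ if and only if, almost surely, $g=g^\circ$ in $\mathbb L$ at $\psi(t)$.*

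In the setting of Proposition 1(b), $g^\circ$ is the forcing variable (4.32) of BLL. Their infeasible filter is therefore optimal among all estimators whenever it satisfies FC.

A score-driven recursion has $g=\alpha(\theta)s$. It can be efficient only if $\mathcal L+\mathcal X$ maps the span of the working scores into itself. For scalar $\theta$ and no leverage, $V^*=(A^2\|\phi\|^2+\langle\phi,\mathcal C\phi\rangle)/(2A)$, so
$$\inf_\alpha V^*=\|\phi\|\,\langle\phi,\mathcal C\phi\rangle^{1/2}\ \ge\ \langle\phi,\mathcal C^{1/2}\phi\rangle=W. \tag{4.5}$$
Equality holds exactly when $\phi$ is an eigenfunction of $\mathcal C$.

## 5 Illustrative examples

### 5.1 A density with infinitely many moving parts

Let $q_\psi(y)\propto e^{\psi(y)}$ on $[0,1]$, with $\psi$ in the Sobolev space $\mathbb H=H^1[0,1]$. Let $\psi$ be a random walk started at zero, with shocks
$$\xi=\sum_{j\ge1} B_j\eta_j\sqrt2\cos(j\pi\,\cdot).$$
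The $\eta_j$ are independent standard normal and independent of $y$, with $B_j>0$ and $\sum j^2B_j^2<\infty$. Use the working model $\mathcal N(\theta,1)$, so that $\theta^\star$ is the conditional mean. All assumptions of Theorem 1 hold.

At $\psi=0$, the squared Fourier coefficients of $\phi$ are $c_j=8/(j\pi)^4$ for odd $j$ and zero otherwise. Hence
$$W=\sum_j c_jB_j,\qquad \inf_\alpha V^*=\Big(\sum_j c_j\Big)^{1/2}\Big(\sum_jc_jB_j^2\Big)^{1/2}.$$
The second expression is strictly larger, because $B_j\to0$. By continuity this remains so near $\psi=0$.

### 5.2 Under-parameterized models

Let $y\sim\mathcal N(\psi,I_2)$ and $\xi=(1,b)^\top\eta$, with $\eta$ standard normal and independent of $y$. Take the working model $\mathcal N((\theta,0)^\top,I_2)$. Then $\theta^\star=\psi_1$ and $W=(1+b^2)^{-1/2}$.

Theorem 3 of BLL requires an auxiliary parameter, whose true value enters the filter. The choice $\theta^\dagger=\psi_2-b'\psi_1$ gives the variance $(1+b'^2)^{-1/2}$. For $|b'|>|b|$, no estimator based on the data attains this value. For the natural choice $b'=0$, the feasible filter improves on it by the factor $(1+b^2)^{1/2}$, which can be arbitrarily large.

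### 5.3 The bound itself is not identified

Let $y_{i+1}\sim\mathcal N(\psi_i,1)$, where $\psi$ is a random walk with independent $\mathcal N(0,h)$ increments. Let $\psi_0\sim\mathcal N(0,v)$, where $v>0$ solves $v^2=h(1+v)$. With the working model $\mathcal N(\theta,1)$, we have $W=1$.

The data have exactly the same law in the classical innovations form
$$y_{i+1}\sim\mathcal N(\psi_i',1+v),\qquad \psi'_{i+1}=\psi'_i+h^{1/2}(1+v)^{-1/2}(y_{i+1}-\psi_i'),\qquad\psi_0'=0 .$$
This DGP, with state $(\psi',v)$, also meets our assumptions, and its only solution of (4.1) is $\mathcal X=0$. So (3.3) is efficient under both DGPs, yet no estimator of $W$ is consistent under both.

## 6 Conclusions

Under the stated conditions, ignorance of the true density and of the state dynamics costs nothing to first order when filtering a pseudo-true parameter. An enlarged score-driven filter with a least squares gain matches the exact Bayes filter.

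The results are pointwise in time and in the DGP. They concern weak convergence and bounded losses, not convergence of moments. We have not studied the finite-sample behaviour of the filter or the computation of $\hat K$. Section 5.3 shows that estimating the error variance requires further restrictions on leverage.

## References

Anderson, B. D. O. and J. B. Moore (1990). *Optimal Control: Linear Quadratic Methods*. Prentice Hall.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc. 6*.

Banerjee, I. and I. Gurvich (2025). Goggin's corrected Kalman filter: Guarantees and filtering regimes. arXiv:2502.14053.

Benveniste, A., M. Métivier and P. Priouret (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.

Beutner, E., Y. Lin and A. Lucas (2023). Consistency, distributional convergence, and optimality of score-driven filters. Tinbergen Institute Discussion Paper 23-051/III.

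Beutner, E., Y. Lin and A. Lucas (2026). Consistency, distributional convergence, and optimality of time-varying parameters in score-driven models. *J. Econometrics*.

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist. 10*.

Blasques, F., J. Ji and A. Lucas (2016). Semiparametric score driven volatility models. *Comput. Statist. Data Anal. 100*.

Creal, D., S. J. Koopman and A. Lucas (2013). Generalized autoregressive score models with applications. *J. Appl. Econometrics 28*.

Donker van Heel, S., R.-J. Lange, B. van Os and D. van Dijk (2025). Gradient-based filtering under misspecification: Stability and error bounds. arXiv:2502.05021.

Ethier, S. N. and T. G. Kurtz (1986). *Markov Processes*. Wiley.

Goggin, E. M. (1992). Convergence of filters with applications to the Kalman-Bucy case. *IEEE Trans. Inform. Theory 38*.

Goggin, E. M. (1994). Convergence in distribution of conditional expectations. *Ann. Probab. 22*.

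Harvey, A. C. (2013). *Dynamic Models for Volatility and Heavy Tails*. Cambridge University Press.

Kalman, R. E. and R. S. Bucy (1961). New results in linear filtering and prediction theory. *J. Basic Eng. 83*.

Karatzas, I. and S. E. Shreve (1998). *Brownian Motion and Stochastic Calculus*. Springer.

Kurtz, T. G. and P. Protter (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. *Ann. Probab. 19*.

Kutoyants, Y. A. (2023). Hidden AR process and adaptive Kalman filter. arXiv:2304.09531.

Liptser, R. and P. Muzhikanov (1998). Filtering with a limiter (improved performance). *J. Appl. Math. Stochastic Anal. 11*.

Livieri, G. and G. Palmari (2026). Proper-score observation-driven filters: Local precision and stationary tracking risk. arXiv:2608.02828.

Mehra, R. K. (1970). On the identification of variances and adaptive Kalman filtering. *IEEE Trans. Automat. Control 15*.

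Nelson, D. B. (1996). Asymptotic filtering theory for multivariate ARCH models. *J. Econometrics 71*.

Nelson, D. B. and D. P. Foster (1994). Asymptotic filtering theory for univariate ARCH models. *Econometrica 62*.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist. 3*.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

von Bahr, B. and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist. 36*.

# Appendix

## A General results

**Lemma A.1.** *Let DG.3 hold on a ball on which $Q_\psi|f|^{2+\gamma}\le C$. On that ball, $\psi\mapsto f\sqrt{q_\psi}\in L^2(\nu)$ is Hölder, and $\psi\mapsto Q_\psi f$ has the bounded Hölder derivative $b\mapsto Q_\psi(f\,S_\psi b)$. The constants depend on $f$ only through $C$.*

**Proof.** Put $\Delta=\sqrt{q_{\psi'}}-\sqrt{q_\psi}$. Then $\Delta^2\le q_\psi+q_{\psi'}$ and $\|\Delta\|\le C\|\psi'-\psi\|$. Hölder's inequality gives
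$$\int f^2\Delta^2d\nu\le\Big(\int|f|^{2+\gamma}\Delta^2d\nu\Big)^{2/(2+\gamma)}\Big(\int\Delta^2d\nu\Big)^{\gamma/(2+\gamma)},$$
which proves the first claim. The second follows from the first, DG.3, and $Q_{\psi'}f-Q_\psi f=\int f(\sqrt{q_{\psi'}}+\sqrt{q_\psi})\Delta\,d\nu$. ■

With DG.2, the covariance of $(f(y),\xi)$ under $R_\psi$ is therefore locally Hölder. With KL.1, the map $(\theta,\psi)\mapsto Q_\psi s(\cdot;\theta)$ is $C^1$, and its $\theta$-derivative is locally Lipschitz in $(\theta,\psi)$. By KL.2 and the implicit function theorem, $\iota$ is $C^1$ and
$$\nabla\iota\,b=\langle\phi,Sb\rangle. \tag{A.1}$$

Fix $\psi$. Put $\Omega=\mathcal C-\mathcal L^*\mathcal L\ge0$, and for $u,v\in\mathbb L$ define
$$J(u,v)=\mathbb E\{v(y)+\langle u,S\xi\rangle\}^2=\|v+\mathcal Lu\|^2+\langle u,\Omega u\rangle .$$
A *path* is an absolutely continuous $\mathbb L$-valued function with locally square integrable derivative. If $X$ solves (4.1), expanding the square shows that along any path
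$$J(u,\dot u)=\|\dot u+(\mathcal L+X)u\|^2-\tfrac{d}{d\tau}\langle u,Xu\rangle. \tag{A.2}$$
Also, (4.1) and $\Omega\ge0$ give
$$\|Xf\|\le2\langle f,\mathcal Cf\rangle^{1/2}. \tag{A.3}$$
So $X$, like $\mathcal L$ and $\mathcal C$, vanishes on $\ker S^*$.

For $d\ge k_\theta$, let $F^d=(s(\cdot;\iota(\psi))^\top,f_1,\dots,f_{d-k_\theta})^\top$ and $D^db=Q(F^dSb)$. For a stable $d\times d$ matrix $K$, let
$$V_{d,K}=\Pi\int_0^\infty e^{-\tau K}\,\mathrm{Cov}\big(KF^d(y)-D^d\xi\big)\,e^{-\tau K^\top}d\tau\ \Pi^\top .$$

**Lemma A.2.** *(a) There are operators $X_M\ge0$, increasing strongly as $M\to\infty$ to a solution of (4.1), such that*
$$\langle f,X_Mf\rangle=\min_{u(0)=f}\int_0^MJ(u,\dot u)\,d\tau .$$

*(b) Under FO, $V_{d,K}\ge HWH$ and $\inf_{d,K}\operatorname{tr}V_{d,K}=\operatorname{tr}HWH$.*

*(c) Under FO, $W$ is continuous.*

We write $W_M$ for (4.2) with $X_M$ in place of $\mathcal X$. Under FO, $W_M\uparrow W$.

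**Proof.** (a) Solve $\dot X=\Omega-X^2-X\mathcal L-\mathcal L^*X$, $X_0=0$, in the bounded self-adjoint operators. Then $\ddot X=-(X+\mathcal L)^*\dot X-\dot X(X+\mathcal L)$. Hence $\dot X=\Phi^*\Omega\Phi\ge0$ for an evolution operator $\Phi$.

The inequality $\dot X\ge0$ gives $\|Xf\|^2\le\langle f,\Omega f\rangle+2\|Xf\|\|\mathcal Lf\|$, so $\|X\|\le2\|\mathcal L\|+\|\Omega\|^{1/2}$. The solution is therefore global and increases to a strong limit. Each $\langle f,\dot Xf\rangle$ converges and is integrable, so it tends to zero. Thus the limit solves (4.1). Identity (A.2) also holds with $X=X_{M-\tau}$, and integrating it gives the variational formula.

(b) Apply (a) with $\Omega+\varepsilon I$ in place of $\Omega$, and call the limit $X^\varepsilon$. By the variational formula, $X^\varepsilon$ decreases as $\varepsilon\downarrow0$. Its strong limit solves (4.1), so it equals $\mathcal X$. For $u(\tau)=e^{-\tau(\mathcal L+X^\varepsilon)}f$, the analogue of (A.2) gives
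$$\int_0^\infty\{J(u,\dot u)+\varepsilon\|u\|^2\}\,d\tau\le\langle f,X^\varepsilon f\rangle .$$
Together with (a), this proves
$$\langle f,\mathcal Xf\rangle=\inf\Big\{\int_0^\infty J(u,\dot u)\,d\tau:\ u(0)=f,\ \ u,\dot u\in L^2(\mathbb R_+;\mathbb L)\Big\}. \tag{A.4}$$

Let $\bar F=F^d-QF^d$. The number $\lambda^\top V_{d,K}\lambda$ is the cost in (A.4) of the path $\lambda^\top\Pi e^{-\tau K}\bar F$, which starts at $\lambda^\top s=\lambda^\top H\phi$. Hence $V_{d,K}\ge HWH$.

Conversely, take nearly optimal paths in (A.4) from $s_1,\dots,s_{k_\theta}$ and project them on the span of $\bar F$. The starting points are unchanged, and the costs converge as $d\to\infty$ by dominated convergence. Fix a large $d$. Write the $j$-th projected path as $a_j(\tau)^\top\bar F$, where $a_j,\dot a_j$ are square integrable and $a_j(0)$ is the $j$-th unit vector. If $\bar F$ is linearly dependent, the last condition is arranged by adding $e^{-\tau}$ times a null vector.

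We use the linear-quadratic regulator theorem (Anderson and Moore, 1990, Chapter 3). For a positive definite quadratic form in $(a,\dot a)$, it provides a stable $K$ such that $e^{-\tau K^\top}a(0)$ minimizes the integral of the form over $\mathbb R_+$, for every $a(0)$. Apply it to $J(a^\top\bar F,\dot a^\top\bar F)+\varepsilon(\|a\|^2+\|\dot a\|^2)$. For small $\varepsilon$, $\operatorname{tr}V_{d,K}$ exceeds the total cost of the projected paths by arbitrarily little.

(c) By Lemma A.1, $H$ and each $V_{d,K}$ are continuous in $\psi$. So $\lambda^\top W\lambda$ is upper semicontinuous by (b). Next embed $\mathbb L$ in $L^2(\nu)$ by $f\mapsto f\sqrt{q_\psi}$, and extend operators by zero. Then $\mathcal L$, $\Omega$ and $\phi$ are norm continuous in $\psi$, and hence so is $W_M$. Thus $\lambda^\top W\lambda=\sup_M\lambda^\top W_M\lambda$ is also lower semicontinuous. ■

**Proof of Proposition 1.** (a) Let $X\ge0$ solve (4.1), and let $u$ be a path from $f$ with finite cost on $\mathbb R_+$. Since $\Omega\ge(1-\rho)\mathcal C$, the functions $\langle u,\mathcal Cu\rangle$, $\|\mathcal Lu\|^2$ and $\|\dot u\|^2$ are integrable. By (A.3), so is $\|Xu\|^2$.

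Hence $\|u(\tau)\|^2=O(\tau)$ and $\liminf_{\tau\to\infty}\tau\|Xu(\tau)\|^2=0$, so that $\liminf\langle u,Xu\rangle=0$. By (A.2), the cost of $u$ is at least $\langle f,Xf\rangle$. The path $e^{-\tau(\mathcal L+X)}f$ costs at most $\langle f,Xf\rangle$. So $\langle f,Xf\rangle$ is the minimal cost, which determines $X$. The case $\mathcal L=0$ is immediate from (4.1).

(b) Let $\tilde S$ be the true score vector in the parametrization $\theta=\iota(\psi)$. By (A.1), $Q(\phi\tilde S^\top)=I$. Operators $X\ge0$ that vanish on $\ker S^*$ correspond one-to-one to matrices $W\ge0$, through $X\phi=W\tilde S$. Also $\mathcal L\phi=\nabla\iota\,P$. The coordinates of $\phi$ span a complement of $\ker S^*$, so (4.1) is equivalent to
$$Q\big[(\nabla\iota\,P+W\tilde S)(\nabla\iota\,P+W\tilde S)^\top\big]=\nabla\iota\,\Gamma\,\nabla\iota^\top .$$
Expanding the product gives (4.30) of BLL. ■

## B The feasible filter

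**Reduction to deterministic starting values.** We use the extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11) in the following form. If $\Delta_h(x_h)\to0$ whenever $x_h$ converges to a point in the range of $X$, and $X_h\Rightarrow X$, then $\Delta_h(X_h)\to0$ in probability. By DG.1 and the Markov property, we may thus condition on the start of a window. We label that step $0$ and take $\psi_0=\psi_{0,h}$ deterministic, with $\psi_0\to\psi_*$. The objects of Section 4.1 are evaluated at $\psi_*$.

**Localization.** Let $\sigma$ be the first $i$ with $\|\psi_i-\psi_0\|>h^{1/7}$. Doob's inequality for the stopped chain gives $\max_{i\le3n\wedge\sigma}\|\psi_i-\psi_0\|=O_P(h^{1/6})$, so $\mathbb P(\sigma\le3n)\to0$. Put $\bar\psi_i=\psi_i$ for $i<\sigma$ and $\bar\psi_i=\psi_0$ otherwise.

In Appendices B and C we replace $R_{\psi_i}$ and $a_h(\psi_i)$ in (3.1) by $R_{\bar\psi_i}$ and $a_h(\bar\psi_i)$. This changes the law by $o(1)$ in total variation, and it makes the local bounds hold at every step. We write $\mathbb E_i$ for expectation given $\mathcal F_i$.

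**Lemma B.1.** *The pilot differs from the target at the end of its window by $O_P(h^{1/6})$.*

**Proof.** Let $\bar s(\theta)$ be the average score over the $n$ observations. Chebyshev's inequality for martingales gives pointwise convergence in probability of $\bar s$ and its Jacobian to $Q_{\psi_*}s(\cdot;\theta)$ and its Jacobian. The envelopes in KL.1 make the convergence uniform on compact sets.

The limit has a single zero $\theta_*=\iota(\psi_*)$, with a nonsingular Jacobian. So, with probability tending to one, $\bar s$ has a zero near $\theta_*$, and all its zeros in the compact set $\{\varpi\le\varpi(\theta_*)+1\}$ are near $\theta_*$. Hence $\tilde\theta\to\theta_*$ in probability.

By Lemma A.1, $\bar s(\iota(\psi_0))=O_P(n^{-1/2}+h^{1/6})$. The mean value theorem gives $\tilde\theta-\iota(\psi_0)=O_P(h^{1/6})$. Finally, $\iota(\psi_n)-\iota(\psi_0)=O_P(h^{1/6})$. ■

From now on, step $0$ is as in Section 3. By Lemma B.1 we may also take $\tilde\theta$ deterministic, with $\tilde\theta-\iota(\psi_0)=o(h^{1/7})$.

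**Lemma B.2.** *The sequence $\hat z_h$ is tight, and every weak limit point $z$ satisfies $\mathbb E\|Hz\|^2\le\operatorname{tr}HWH$.*

**Proof.** Let $C_N$ denote bounds of the form $CN^C$. Since $N=h^{-o(1)}$, a factor $C_N$ can be absorbed into any $h^c$ by decreasing $c$. All suprema over $K$ are over $\mathcal K_h$.

*I. Decomposition.* Let $\mu_i=Q_{\bar\psi_i}F$, and let $D$ be the derivative of $\psi\mapsto Q_\psi F$ at $\psi_0$. Put
$$\epsilon_i=F(y_i)-\mu_{i-1},\qquad w_i=(\epsilon_i^\top,(D\xi_i)^\top)^\top,\qquad \varrho_i=\mu_i-\mu_0-\delta D\sum_{l=1}^i\xi_l .$$
The $w_i$ are martingale differences. By Lemma A.1 and DG.2,
$$\mathbb E_{i-1}\|w_i\|^{2+\gamma}\le C_N,\qquad\|\mathbb E_{i-1}w_iw_i^\top-\Sigma\|\le h^c, \tag{B.1}$$
where $\Sigma=\mathbb E w_1w_1^\top$.

Put $G=I-\delta K$ and $\bar K=(K,-I)$. Then (3.2) gives
$$m_i-\mu_i=G(m_{i-1}-\mu_{i-1})+\delta\bar Kw_i-(\varrho_i-\varrho_{i-1}).$$
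For any sequence $(b_l)$, summation by parts yields
$$\sum_{l=1}^iG^{i-l}b_l=\sum_{j\ge1}\delta KG^{j-1}\sum_{l=(i-j)^++1}^ib_l. \tag{B.2}$$
Hence, on $\{\sigma>3n\}$,
$$\delta^{-1/2}(m_i-\mu_i)=z_i(K)+r_i(K)-\delta^{-1/2}G^i\mu_0, \tag{B.3}$$
where
$$z_i(K)=\delta^{1/2}\sum_{l=1}^iG^{i-l}\bar Kw_l=\sum_{j\ge1}\delta KG^{j-1}\bar K\,T_{i,j},\qquad r_i(K)=-\sum_{j\ge1}\delta KG^{j-1}T'_{i,j},$$
$$T_{i,j}=\delta^{1/2}\sum_{l=(i-j)^++1}^iw_l,\qquad T'_{i,j}=\mathbf 1\{\sigma>i\}\,\delta^{-1/2}(\varrho_i-\varrho_{(i-j)^+}).$$
For $i\ge n$, the last term of (B.3) is smaller than any power of $h$, uniformly in $K$, because $n\delta\ge h^{-1/6}$. We drop it.

The variables $T_{i,j}$ and $T'_{i,j}$ are $\mathcal F_i$-measurable and do not depend on $K$. For $l\le i<\sigma$, the Hölder derivative in Lemma A.1 gives
$$\|\varrho_i-\varrho_l\|\le h^c\|\psi_i-\psi_l\|+C_N(i-l)h .$$
Therefore
$$\|T_{i,j}\|_{L^2}\le C_N(1+j\delta),\qquad\|T'_{i,j}\|_{L^2}\le h^c(1+j\delta).$$
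The definition of $\mathcal K_h$ gives $\sum_j(1+j\delta)\sup_K\|\delta KG^{j-1}\|\le C_N$. By the triangle inequality,
$$\big\|\sup_K\|z_i\|\big\|_{L^2}\le C_N,\qquad\big\|\sup_K\|r_i\|\big\|_{L^2}\le h^c. \tag{B.4}$$
For each $j$, the sums $\sum_iT_{i-1,j}w_i^\top$ and $\sum_iT'_{i-1,j}w_i^\top$ are martingales. The same argument therefore gives
$$\mathbb E\sup_K\Big\|\frac1{n\delta^{1/2}}\sum_{i=n+1}^{2n}z_{i-1}w_i^\top\Big\|\le C_N(n\delta)^{-1/2}\le h^c, \tag{B.5}$$
and the same bound with $r$ in place of $z$.

*II. The criterion.* Let $\hat V(K)=n^{-1}\sum_{i=n+1}^{2n}z_{i-1}z_{i-1}^\top$. Take outer products in $z_i=Gz_{i-1}+\delta^{1/2}\bar Kw_i$ and average over $i$. This gives
$$\hat V-G\hat VG^\top=\delta\{\bar K\Sigma\bar K^\top+\Xi(K)\}.$$
The remainder $\Xi$ consists of three kinds of terms:

- the boundary term $(n\delta)^{-1}(z_nz_n^\top-z_{2n}z_{2n}^\top)$, controlled by (B.4);
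- cross terms, controlled by (B.5);
- $\bar K(n^{-1}\sum w_iw_i^\top-\Sigma)\bar K^\top$.

The last is controlled by (B.1) and the inequality $\mathbb E|\sum b_i|^r\le2\sum\mathbb E|b_i|^r$ for martingale differences and $r=1+\gamma/2$ (von Bahr and Esseen, 1965). So $\mathbb E\sup_K\|\Xi\|\le h^c$.

Since $\delta\sum_j\|G^j\|^2\le C_N$, solving for $\hat V$ yields
$$\mathbb E\sup_K\|\hat V(K)-V_h(K)\|\le h^c,\qquad V_h(K)=\delta\sum_{j\ge0}G^j\bar K\Sigma\bar K^\top(G^j)^\top .$$
Now $s(y_i;\tilde\theta)-\Pi m_{i-1}=\Pi\epsilon_i-\Pi(m_{i-1}-\mu_{i-1})$. Put $v_h(K)=\operatorname{tr}\Pi V_h(K)\Pi^\top$. Expanding the square and using (B.3)-(B.5), we obtain
$$\sup_K\Big|\frac1{n\delta}\Big\{\mathrm{LS}(K)-\sum_{i=n+1}^{2n}\|\Pi\epsilon_i\|^2\Big\}-v_h(K)\Big|\xrightarrow{p}0. \tag{B.6}$$

*III. The selected gain.* Fix $d$ and a stable $d\times d$ matrix $K_0$. For small $h$, $\operatorname{diag}(K_0,I)\in\mathcal K_h$, and $v_h(\operatorname{diag}(K_0,I))\to\operatorname{tr}V_{d,K_0}$ by Lemma A.1 and KL.1. So (B.6) and Lemma A.2(b) give
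$$v_h(\hat K)\le\operatorname{tr}HWH+o_P(1).$$

The matrix $\hat K$ is $\mathcal F_{2n}$-measurable. With $G$ and $\bar K$ evaluated at $\hat K$, put
$$z'=\delta^{1/2}\Pi\sum_{l=2n+1}^{3n}G^{3n-l}\bar Kw_l .$$
By (B.3) and (B.4), $\delta^{-1/2}\Pi(m_{3n}(\hat K)-\mu_{3n})=z'+o_P(1)$. By (B.1), $\mathbb E_{2n}\|z'\|^2\le v_h(\hat K)+h^c$. Conditional Jensen then gives
$$\limsup_{h\downarrow0}\mathbb E(\|z'\|^2\wedge L)\le\operatorname{tr}HWH\qquad\text{for every }L>0 .$$
So $z'$ is tight, and its limit points have second moment at most $\operatorname{tr}HWH$.

*IV. The Newton step.* Write $\theta^\star=\iota(\psi_{3n})$, so that $\theta^\star-\tilde\theta=O_P(h^{1/7})$. On $\{\sigma>3n\}$,
$$\Pi\mu_{3n}=Q_{\psi_{3n}}s(\cdot;\tilde\theta)=\bar H(\theta^\star-\tilde\theta),$$
where $\bar H$ averages $-Q_{\psi_{3n}}\partial_\theta s$ over the segment from $\tilde\theta$ to $\theta^\star$. Local Lipschitz continuity and Chebyshev's inequality give $\hat H-\bar H=O_P(h^{1/7})$ and $\hat H\to H$ in probability. Thus
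$$\hat\theta_h(t)-\theta^\star=\hat H^{-1}\Pi(m_{3n}(\hat K)-\mu_{3n})+O_P(h^{2/7}).$$
Since $2/7>1/4$, we get $H\hat z_h=z'+o_P(1)$. ■

## C The lower bound

We keep the setting of Appendix B. Fix $M>0$ and let $i_1=3n-\lfloor M/\delta\rfloor$. Put
$$\mathcal H_h=\mathcal F_{i_1}\vee\sigma(y_1,\dots,y_{3n}),\qquad\Delta_h=\delta^{-1/2}\{\iota(\psi_{3n})-\iota(\psi_{i_1})\}.$$

**Lemma C.1.** *The sequence $\Delta_h$ is tight. Let $\zeta_h$ be tight $\mathcal H_h$-measurable random vectors. Every subsequence has a further subsequence along which $(\Delta_h,\zeta_h)\Rightarrow(T+Z_M,\zeta)$, where $Z_M\sim\mathcal N(0,W_M)$ is independent of $(T,\zeta)$.*

**Proof.** *I. The limit model.* For $i_1\le i\le3n$, with sums over $i_1<l\le i$, define
$$x_i=\delta^{-1/2}(\psi_i-\psi_{i_1}),\qquad U_i=\delta^{1/2}\sum\{\xi_l-P_{\bar\psi_{l-1}}(y_l)\},$$
$$\mathbb G_i(f)=\delta^{1/2}\sum\{f(y_l)-Q_{\bar\psi_{l-1}}f\},\qquad Y_i(f)=\delta^{1/2}\sum\{f(y_l)-Q_{\bar\psi_{i_1}}f\}.$$
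View these as processes in $\tau=(i-i_1)\delta\in[0,M]$, with $f$ running through $f_1,f_2,\dots$.

The drift of $x$ is $O(\delta^{1/2})$. The conditional covariances of the increments converge uniformly, and Lyapunov's condition holds. So the martingale functional central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4) applies to every finite set of coordinates. The remaining coordinates of $x$ and $U$ are uniformly small, by Doob's inequality and the trace-norm continuity of $\Gamma_\psi$.

Hence $(x,U,\mathbb G)$ converges to a Brownian motion with the covariance of $(\xi,\ \xi-P(y),\ f(y))$ under $R_{\psi_*}$. We keep the same letters for the limits, and extend $\mathbb G$ to $\mathbb L$ by isometry. By Lemma A.1 and (A.1), jointly,
$$Y_\tau(f)=\mathbb G_\tau(f)+\int_0^\tau\langle f,Sx_{\tau'}\rangle\,d\tau',\qquad\Delta_h\Rightarrow\langle\phi,Sx_M\rangle. \tag{C.1}$$
The first formula extends to all $f\in\mathbb L$ by $L^2$ limits.

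Let $\mathcal Pb=\langle b,P(\cdot)\rangle_{\mathbb H}\in\mathbb L$. Comparing covariances shows that $\langle b,x-U\rangle_{\mathbb H}=\mathbb G(\mathcal Pb)$. So $x_\tau+\int_0^\tau\mathcal P^*Sx\,d\tau'-U_\tau$ is $\sigma(Y)$-measurable, up to null sets. This linear integral equation determines $x$. Thus $x$ and $\mathbb G$ are measurable functions of $(U,Y)$.

*II. Change of measure.* Write $q_i=q_{\bar\psi_i}$. Let $\mathbb P^\circ$ agree with $\mathbb P$ on $\mathcal F_{i_1}$. After step $i_1$, it draws each $y_i$ from $q_{i_1}$, and then $\xi_i$ from the conditional law $R_{\bar\psi_{i-1}}(d\xi\mid y_i)$. Where $q_{i-1}(y_i)=0$, set $\xi_i=0$ and $P_{\bar\psi_{i-1}}(y_i)=0$. The absolutely continuous part of $\mathbb P^\circ$ has $\mathbb P$-density
$$\Lambda_h=\prod_{i=i_1+1}^{3n}(1+v_i)^2,\qquad v_i=(q_{i_1}/q_{i-1})^{1/2}(y_i)-1 .$$

By DG.3, on $\{\sigma>3n\}$ and uniformly in $i$,
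$$\big\|2(\sqrt{q_i}-\sqrt{q_{i_1}})-\delta^{1/2}\sqrt{q_{\psi_*}}\,Sx_i\big\|_{L^2(\nu)}=o(\delta^{1/2})\|x_i\|. \tag{C.2}$$
Put $\mathcal I=\int_0^M\|Sx_\tau\|^2d\tau$. Since $\mathbb E_{i-1}v_i=-\frac12\|\sqrt{q_{i-1}}-\sqrt{q_{i_1}}\|^2$, we have $\sum\mathbb E_{i-1}v_i\Rightarrow-\mathcal I/8$.

Choose finite-rank operators $S_k:\mathbb H\to\mathbb L$ that are uniformly bounded, converge strongly to $S$, and take values in the span of the centred $f_j$. Put $v_i^k=-\frac12\delta^{1/2}(S_kx_{i-1})(y_i)$. For fixed $k$, only finitely many bounded functions are involved. So $\max_i|v_i^k|\to0$ in probability, and
$$\sum(v^k_i)^2\Rightarrow\tfrac14\int_0^M\|S_kx\|^2d\tau,\qquad\sum(v_i^k-\mathbb E_{i-1}v_i^k)\Rightarrow-\tfrac12\int_0^M\langle S_kx,d\mathbb G\rangle .$$
The second limit uses Theorem 2.2 of Kurtz and Protter (1991): stochastic integrals converge jointly with their integrands and integrators when the integrators are martingales with bounded expected quadratic variation.

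By (C.2),
$$\sum\mathbb E_{i-1}(v_i-v_i^k)^2\le\delta\sum\|(S-S_k)x_{i-1}\|^2+o_P(1).$$
The right side vanishes in probability as $h\downarrow0$ and then $k\to\infty$. By Lenglart's inequality, so do $\sum(v_i-v_i^k)^2$ and the sum of the conditionally centred $v_i-v_i^k$. The three limits for $v_i^k$ therefore hold for $v_i$, with $S$ in place of $S_k$. Expanding the logarithm gives, jointly with Step I,
$$\Lambda_h\Rightarrow\Lambda=\exp\Big(-\int_0^M\langle Sx,d\mathbb G\rangle-\tfrac12\mathcal I\Big).$$

By Fernique's theorem, $\mathbb E\exp(c\sup_\tau\|x_\tau\|^2)<\infty$ for some $c>0$. Novikov's condition thus holds on short subintervals, and $\mathbb E\Lambda=1$ (Karatzas and Shreve, 1998, Corollary 3.5.14).

Pass to a subsequence along which $\zeta_h$ also converges jointly. By Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6), $\mathbb P^\circ$ is contiguous to $\mathbb P$. The joint limit law under $\mathbb P^\circ$ is the limit law under $\mathbb P$ weighted by $\Lambda$. We denote the two limit laws by $\mathbb P^\circ$ and $\mathbb P$ as well.

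*III. Independence under $\mathbb P^\circ$.* Let $\lambda$ be an $\mathbb H$-valued step function on $[0,M]$, with value $\lambda_i$ at step $i$. Put
$$e_i=\exp(\mathrm i\langle\lambda_i,U_i-U_{i-1}\rangle_{\mathbb H}),\qquad\chi_i=\mathbb E[e_i\mid\mathcal F_{i-1},y_i].$$
The function $\chi_i$ is the same under both measures.

Under $\mathbb P$, we have $\chi_i=1-\frac\delta2\varsigma_i^2+\epsilon_i'$. Here $\varsigma_i^2$ is the variance of $\langle\lambda_i,\xi_i\rangle_{\mathbb H}$ given $(\mathcal F_{i-1},y_i)$, and $\mathbb E|\epsilon_i'|\le C\delta^{1+\gamma/2}$. The $\varsigma_i^2$ have bounded moments of order $1+\gamma/2$. So $\max_i\delta\varsigma_i^2\to0$, and by the martingale law of large numbers $\delta\sum\varsigma_i^2\to\varsigma^2$, both in probability. The constant $\varsigma^2$ is the variance of $\int\langle\lambda,dU\rangle_{\mathbb H}$ in the limit model. Hence $\prod\chi_i\to e^{-\varsigma^2/2}$ in probability under $\mathbb P$, and by contiguity under $\mathbb P^\circ$.

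Under $\mathbb P^\circ$, the observations after step $i$ are independent of $\mathcal F_i$ given $\mathcal F_{i_1}$. So $\chi_i$ is also the conditional mean of $e_i$ given $\mathcal F_{i-1}\vee\mathcal H_h$, and it is measurable for that $\sigma$-field. Stop the product $\prod_{l\le i}e_l/\chi_l$ just before $|\prod_{l\le i}\chi_l|$ falls below $\frac12e^{-\varsigma^2/2}$. The result is a bounded martingale for the filtration $\mathcal F_i\vee\mathcal H_h$, started at one. Since $|\chi_l|\le1$, it is stopped with probability tending to zero. Therefore
$$\mathbb E^\circ\Big[\prod e_i\ \Big|\ \mathcal H_h\Big]\to e^{-\varsigma^2/2}\quad\text{in }L^1(\mathbb P^\circ).$$
The pre-limit $Y$ and $\zeta_h$ are $\mathcal H_h$-measurable. So in the limit, $U$ is independent of $(Y,\zeta)$ under $\mathbb P^\circ$.

*IV. Back to $\mathbb P$.* By Step I, the density $d\mathbb P/d\mathbb P^\circ=1/\Lambda$ is a function of $(U,Y)$. Bayes' formula shows that under $\mathbb P$ the law of $U$ given $(Y,\zeta)$ depends on $Y$ only.

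Let $T=\mathbb E[\langle\phi,Sx_M\rangle\mid Y]$ and $Z_M=\langle\phi,Sx_M\rangle-T$. Since $(x,Y)$ is Gaussian, $Z_M$ is centred normal and independent of $Y$. It is a function of $(U,Y)$, so it is independent of $(Y,\zeta)$.

It remains to find its variance. For $\lambda\in\mathbb R^{k_\theta}$, the variance of $\lambda^\top Z_M$ is the infimum over $k\in L^2([0,M];\mathbb L)$ of the variance of
$$\langle\lambda^\top\phi,Sx_M\rangle-\int_0^M\langle k,dY\rangle .$$
Put $u(\tau)=\lambda^\top\phi-\int_{M-\tau}^Mk$. By (C.1) and integration by parts, the displayed variable equals
$$\int_0^M\langle u(M-\tau),S\,dx_\tau\rangle+\int_0^M\langle\dot u(M-\tau),d\mathbb G_\tau\rangle .$$
Its variance is $\int_0^MJ(u,\dot u)\,d\tau$. By Lemma A.2(a), the infimum is $\lambda^\top W_M\lambda$. ■

## D Weak convergence and optimality

**Proof of Theorem 1.** Continuity of $W$ is Lemma A.2(c). Take deterministic starting values as in Appendix B. Let $\zeta_h$ be any function of $y_1,\dots,y_{3n}$ bounded by one. By Lemma B.2, we may pass to a subsequence along which $(\hat z_h,\zeta_h)\Rightarrow(z,\zeta)$.

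For any $M$, the vector $\hat z_h+\Delta_h=\delta^{-1/2}\{\hat\theta_h(t)-\iota(\psi_{i_1})\}$ is tight and $\mathcal H_h$-measurable. Apply Lemma C.1 to this vector together with $\zeta_h$. It shows that $(z,\zeta)$ has the law of $(T_M-Z_M,\zeta)$, where $Z_M\sim\mathcal N(0,W_M)$ is independent of $(T_M,\zeta)$. By independence and Lemma B.2,
$$\mathbb E\|HT_M\|^2=\mathbb E\|Hz\|^2-\operatorname{tr}HW_MH\le\operatorname{tr}H(W-W_M)H .$$
The right side tends to zero as $M\to\infty$. Hence $z\sim\mathcal N(0,W)$, independently of $\zeta$.

For a bounded continuous $\varphi$, take $\zeta_h$ to be the sign of
$$\mathbb E[\varphi(\hat z_h)\mid y_1,\dots,y_{3n}]-\mathbb E\varphi(W^{1/2}Z).$$
The independence just proved shows that this difference tends to zero in $L^1$. Using a countable convergence-determining class of functions $\varphi$, the $d_{BL}$ distance between the conditional law and $\mathcal N(0,W(\psi_*))$ tends to zero in mean.

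By continuity, $W(\psi_*)$ may be replaced by $W(\psi_0)$. The reduction in Appendix B then removes the restriction to deterministic starting values. Finally, $W(\psi_h(t))-W(\psi_0)\to0$ in probability, by DG.1. ■

**Proof of Corollary 1.** Write $\check z_h=\hat z_h+T_h$, where $T_h$ is $\mathcal G_h$-measurable. Let $\psi_0$ be the state at the start of the window, which is also $\mathcal G_h$-measurable. Translation preserves the bounded Lipschitz norm, so Theorem 1 gives
$$\mathbb E[\ell(\check z_h)\mid\mathcal G_h]\ge\inf_b\int\ell(z+b)\,\mathcal N(0,W(\psi_0))(dz)-o_P(1).$$
By the inequality of Anderson (1955), the infimum is attained at $b=0$. Taking expectations proves (a).

For (b), pass to a subsequence along which $(\hat z_h,T_h,\psi_0)$ converges. By Theorem 1, in the limit the first component is conditionally $\mathcal N(0,W(\psi(t)))$ given the other two. ■

## E Observation-driven recursions

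**Proof of Theorem 2.** *I. Set-up.* By FC and a diagonal argument, there are $u_h\to t$ with $t-u_h\ge h^{1/3}$ and $\theta_h(u_h)-\theta_h^\star(u_h)\to0$ in probability. Label time $u_h$ as step $0$ and time $t$ as step $L$. Let $d_i=\theta_i-\iota(\psi_i)$. As in Appendix B, we may assume that $\psi_0\to\psi_*$ and $d_0\to0$ are deterministic.

Choose $\varepsilon_h\to0$ with $\|d_0\|+(t-u_h)^{1/2}=o(\varepsilon_h)$. Then $\max_{i\le L}\|\psi_i-\psi_0\|=O_P((t-u_h)^{1/2})=o_P(\varepsilon_h)$. Redefine $\sigma$ as the first $i$ with $\|\psi_i-\psi_0\|+\|d_i\|>\varepsilon_h$.

Let $G=I-\delta A(\psi_*)$, so that $\|G^j\|\le Ce^{-cj\delta}$. For $i\le\sigma$,
$$d_i=Gd_{i-1}+\delta\epsilon_i-\{\iota(\psi_i)-\iota(\psi_{i-1})\}+\delta b_{i-1}+O(h).$$
Here $\epsilon_i=g(y_i,\theta_{i-1})-\mathbb E_{i-1}g(y_i,\theta_{i-1})$, and $\|b_{i-1}\|\le o(1)\|d_{i-1}\|$ uniformly, by the mean value theorem. Set $\epsilon_i=0$ and $\xi_i=0$ in the sums below when $i>\sigma$.

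By (B.2), any sum weighted by $G^{i-l}$ is at most $C$ times the largest unweighted partial sum. With Doob's inequality,
$$\max_{i\le L\wedge\sigma}\|d_i\|\le C\|d_0\|+O_P((t-u_h)^{1/2})+O(\delta)+o(\varepsilon_h)=o_P(\varepsilon_h).$$
So $\mathbb P(\sigma\le L)\to0$.

*II. The limit law.* Argue as for (B.3), with the $C^1$ map $\iota$ in place of $Q_\psi F$. On $\{\sigma>i\}$,
$$\delta^{-1/2}d_i=\delta^{-1/2}G^id_0+z_i+r_i+\delta^{1/2}\sum_{l=1}^iG^{i-l}b_{l-1}, \tag{E.1}$$
where $z_i=\delta^{1/2}\sum_{l\le i}G^{i-l}(\epsilon_l-\nabla\iota(\psi_*)\xi_l)$. Uniformly in $i$, $\|z_i\|_{L^2}\le C$ and $\|r_i\|_{L^2}=o(1)$.

The numbers $n_i=\|\delta^{-1/2}d_i\mathbf 1\{\sigma>i\}\|_{L^2}$ therefore satisfy
$$n_i\le C(\delta^{-1/2}e^{-ci\delta}+1)+o(1)\,\delta\sum_{l=1}^ie^{-c(i-l)\delta}n_{l-1}.$$
By induction, $n_i\le2C(\delta^{-1/2}e^{-ci\delta/2}+1)$ for small $h$. Since $L\delta\ge h^{-1/6}/2$, every term on the right of (E.1) other than $z_L$ is $o_P(1)$ at $i=L$.

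The predictable covariance of $z_L$ converges in probability to $V^*(\psi_*)$, and Lyapunov's condition holds. The martingale central limit theorem gives $z_L\Rightarrow\mathcal N(0,V^*(\psi_*))$. Since $V^*$ is continuous, removing the conditioning proves the first claim, jointly with $\psi_h(t)\Rightarrow\psi(t)$.

*III. The efficiency loss.* Differentiating $Q_\psi g(\cdot,\iota(\psi))=0$ gives $\langle g,Sb\rangle=A\langle\phi,Sb\rangle$. So the coordinates of $A^{-1}g-\phi$ lie in $\ker S^*$, where $\mathcal L$ and $\mathcal X$ vanish.

The path $u(\tau)=\lambda^\top e^{-\tau A}A^{-1}g$ therefore has cost $\lambda^\top V^*\lambda$. It also satisfies
$$\langle u(0),\mathcal Xu(0)\rangle=\lambda^\top W\lambda,\qquad\dot u+(\mathcal L+\mathcal X)u=\lambda^\top e^{-\tau A}(g^\circ-g).$$
Integrating (A.2) gives (4.4).

Finally, apply Corollary 1(b) to $\theta_h(t)$. Every limit point $T$ of $h^{-1/4}\{\theta_h(t)-\hat\theta_h(t)\}$ satisfies
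$$\mathbb E[\|T\|^2\mid\psi(t)]=\operatorname{tr}(V^*-W)(\psi(t)).$$
By (4.4), this vanishes if and only if $g=g^\circ$ at $\psi(t)$. ■
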